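\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{\Large\bf A Short Proof of the Wasserstein Bound for Wavelet Expansion\\ under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao et al.\ estimate a numerical distribution under local differential privacy (LDP) from noisy Haar coefficients. Their bound on the Wasserstein error rests on seven lemmas and four appendices. We give an elementary proof of about one page for the same estimator, with the same parameters, for every dataset and every privacy budget $\epsilon$. The main observation is that their sample allocation turns the estimator into an average of $n$ functions that share one deterministic bound on their $L^2$ norms. No binomial coefficient or coefficient variance has to be computed, and all constants are explicit. The original statement needs one correction if its constants are meant to be independent of $\epsilon$: the factor $e^{-\epsilon}$ must be $e^{-\epsilon/2}$, and the threshold $\ln J$ must be $2\ln J$, where $J$ is the order of the expansion. A separate lower bound shows that this correction is unavoidable.
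\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), a server learns about a population only through reports that users have randomized themselves. For a numerical attribute, a basic task is to recover the cumulative distribution function (cdf), and the Wasserstein distance is a natural measure of the error \cite{li}. Zhao et al.\ \cite{zhao} solve this task by splitting $n$ users into groups, one for each level $j=0,\ldots,J$ of the Haar basis. Their main theorem bounds the expected Wasserstein error in three privacy regimes.

\mypara{Existing solutions}
The proof in \cite{zhao} works coefficient by coefficient. It counts the outputs of the randomizer, computes the variance of each coefficient, and tunes the randomizer separately in each regime. Related bounds are known for other hierarchical protocols \cite{cormode,liu,afzali}. They do not cover the randomizer or the unequal allocation of \cite{zhao}, and we know of no other proof for this estimator.

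\mypara{Our proposal}
We work user by user. Every report has a fixed Euclidean length, and the allocation rule cancels the dependence of that length on the level. The estimated cdf $F_J$ is therefore an average of uniformly bounded random functions. This gives, for the empirical cdf $F$ of any dataset and any $\epsilon>0$,
\[
\E[W(F_J,F)]\le\frac{5}{\sqrt n}\Big(1+\frac{J+1}{2\sinh(\epsilon/2)}\Big)+2^{-(J+2)}.
\]
The paper makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of this inequality. It implies Theorem 1 of \cite{zhao} as printed if the hidden constants may depend on $\epsilon$. With absolute constants, it implies the case $\epsilon<1$ as printed, and the other two cases once a missing square root is restored.
\item We prove that those two cases, as printed, are false with absolute constants. No change of parameters or post-processing can rescue them. The upper bound does not depend on this argument.
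\end{itemize}

\mypara{Roadmap}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:formulation} recalls the estimator and its original analysis. The new proof runs from Section~\ref{sec:perturb} to Section~\ref{sec:overall}. Section~\ref{sec:lower} treats the correction. Section~\ref{sec:related} credits earlier ideas, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $|u|$ for the Euclidean norm of a vector and $\norm{g}$ for the norm of $L^2([0,1])$. Both inner products are written $\ip{\cdot}{\cdot}$.

\subsection{Local Differential Privacy}

\begin{defi}
A randomizer $Q$ with finitely many outputs is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all outputs $y$ and inputs $x,x'$.
\end{defi}

The budget $\epsilon>0$ enters our bounds only through
\[
\rho=\frac{e^{\epsilon/2}}{e^\epsilon-1}=\frac{1}{2\sinh(\epsilon/2)}.
\]
Note that $e^{-\epsilon/2}\le\rho\le1/\epsilon$, and that $\rho\le2e^{-\epsilon/2}$ if $\epsilon\ge1$.

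\subsection{Wavelet}

The cells of level $j$ are the intervals $[k2^{-j},(k+1)2^{-j})$, $0\le k<2^j$, with the point $1$ added to the last one. Each consists of two cells of level $j+1$, called its halves. The Haar function $\psi_{jk}$ equals $2^{j/2}$ on the left half of the $k$-th cell, $-2^{j/2}$ on its right half, and $0$ elsewhere.

\section{Problem Formulation and Existing Solutions}\label{sec:formulation}

\subsection{Problem Formulation}

The data $X_1,\ldots,X_n\in[0,1]$ are fixed and arbitrary. The target is $F(x)=\frac1n\sum_i\mathbf 1(X_i\le x)$. The error of an estimate $\hat F$ is
\[
W(\hat F,F)=\int_0^1|\hat F(x)-F(x)|\,dx,
\]
which is the Wasserstein distance when $\hat F$ is a cdf. As in \cite{zhao}, the same formula is used when $\hat F$ is not monotone.

\subsection{The Wavelet Expansion Estimator}\label{sec:estimator}

The following definitions are all that our proof takes from \cite{zhao}.

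\mypara{Encoding}
At level $j$, put $d=2^j$. A value $x$ is encoded as $v_j(x)=2^{-j/2}(\psi_{jk}(x))_{0\le k<d}$. This vector has a single nonzero entry, equal to $\pm1$.

\mypara{Perturbation}
For $m\in\{1,\ldots,d\}$, let $\mathcal Y$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $m$ nonzero entries. On input $v$, the report $Y\in\mathcal Y$ is drawn with probability proportional to $e^\epsilon$ where $\ip{y}{v}=1$, and to $1$ elsewhere. This randomizer is $\epsilon$-LDP. Let $p=\Prob(\ip{Y}{v}=1)$, and let $q=\Prob(Y(k)=1)$ for a coordinate with $v(k)=0$ (take $q=0$ if $d=1$). Put
\[
\lambda=p(1-e^{-\epsilon}),\qquad c=p(1+e^{-\epsilon})+(d-1)q .
\]
Level $j$ uses a value of $m$ that attains
\[
V_j=\min_m\ dc/\lambda^2,
\]
and $\lambda_j$ denotes the corresponding value of $\lambda$.

\mypara{Sample allocation}
Put $w_j=2^{-j}\sqrt{V_j}$ and $w=\sum_{j=0}^Jw_j$. Level $j$ receives $\lfloor nw_j/w\rfloor$ places, and the leftover places are distributed arbitrarily. The users are split uniformly at random into groups $S_0,\ldots,S_J$ of the resulting sizes $n_0,\ldots,n_J$. The estimator is defined when every $n_j\ge1$; Section~\ref{sec:overall} also covers empty groups. Since $\max(1,\lfloor t\rfloor)\ge t/2$,
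\begin{equation}\label{eq:alloc}
n/n_j\le2w/w_j .
\end{equation}

\mypara{Aggregation}
Each user $i\in S_j$ independently reports $Y_i$ on input $v_j(X_i)$. The server computes
\begin{align*}
a_{jk}&=\frac{2^{j/2}}{n_j\lambda_j}\sum_{i\in S_j}Y_i(k),\\
F_J(x)&=x+\sum_{j=0}^J\sum_{k=0}^{2^j-1}a_{jk}\int_0^x\psi_{jk}(t)\,dt .
\end{align*}
The analysis in \cite{zhao} concerns these unbiased coefficients, before any clipping, and so does ours.

\subsection{The Original Analysis}

For $J\ge1$, Theorem 1 of \cite{zhao} bounds $\E[W(F_J,F)]$ by $2^{-(J+1)}$ plus
\begin{equation}\label{eq:printed}
\begin{cases}
O\big(J/(\epsilon\sqrt n)\big)&\text{if }\epsilon<1,\\
O\big((1+Je^{-\epsilon})/\sqrt n\big)&\text{if }1\le\epsilon\le\ln J,\\
O\big(1/\sqrt n\big)&\text{if }\epsilon>\ln J.
\end{cases}
\end{equation}

\mypara{Drawbacks of the coefficientwise analysis}
The original proof needs binomial formulas for the normalizer, for $p$ and for $q$. It then computes conditional and unconditional variances of the $a_{jk}$, bounds $V_j$ with three different choices of $m$, and identifies the mean of $F_J$ by an induction over even and odd grid points.

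Three steps also need repair. A coordinate with $v(k)=0$ has variance $2q$, whereas $q$ is used. The variances of the levels are added although the groups are dependent. Finally, the step that combines the lemmas is omitted, and carrying it out gives $e^{-\epsilon/2}$ in \eqref{eq:printed}. Our proof handles these points without changing the estimator.

\section{Our Proposal}\label{sec:method}

\subsection{Intuition}

A report always satisfies $|Y|^2=m$, and the integrated Haar functions of one level are disjoint tents of equal size. So the $L^2$ norm of what a user adds to the cdf depends only on the user's level. Before division by the group size, this norm is of order $w_j$. The group size is proportional to $w_j$, so all users carry about the same weight.

\subsection{Perturbation}\label{sec:perturb}

\begin{lem}\label{lem:report}
A report $Y$ at level $j$ with input $v$ satisfies $\E[Y/\lambda_j]=v$ and $|Y/\lambda_j|^2\le2^{j+1}w_j^2$. Moreover, $w_j\le2^{-j/2}+3\rho$.
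\end{lem}

\begin{proof}
First let $m$ be arbitrary. By symmetry, each of the conditions $\ip{y}{v}=1$ and $\ip{y}{v}=-1$ holds on a fraction $\theta=m/(2d)$ of $\mathcal Y$. Under the randomizer they have probabilities $p=\theta e^\epsilon/(1+\theta(e^\epsilon-1))$ and $pe^{-\epsilon}$. Each coordinate of $Y$ outside the support of $v$ has a symmetric distribution. Hence
\[
\E[Y]=\lambda v,\qquad \frac1\lambda=1+\frac{2d}{m(e^\epsilon-1)} .
\]
The expected number of nonzero entries of $Y$ is $m=p(1+e^{-\epsilon})+2(d-1)q$, so $c\le m\le2c$.

By definition, $w_j^2=\min_m c/(d\lambda^2)$. At the minimizer, $|Y/\lambda|^2=m/\lambda^2\le2c/\lambda^2=2dw_j^2$. To bound the minimum, take $m=\lceil de^{-\epsilon}\rceil$, for which $e^{-\epsilon}\le m/d\le1/d+e^{-\epsilon}$. Then
\begin{align*}
w_j\le\frac{\sqrt{m/d}}{\lambda}
&=\sqrt{m/d}+\frac{2\sqrt{d/m}}{e^\epsilon-1}\\
&\le d^{-1/2}+e^{-\epsilon/2}+2\rho\le 2^{-j/2}+3\rho.\qedhere
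\end{align*}
\end{proof}

\subsection{Aggregation}

For $u\in\mathbb R^{2^j}$, define
\[
(T_ju)(x)=2^{j/2}\sum_ku(k)\int_0^x\psi_{jk}(t)\,dt .
\]
On the $k$-th cell this is $u(k)$ times a tent of height $1/2$, so $\norm{T_ju}^2=2^{-j}|u|^2/12$. For $i\in S_j$, put $Z_i=(n/n_j)\,T_j(Y_i/\lambda_j)$. The estimator becomes
\begin{equation}\label{eq:average}
F_J(x)=x+\frac1n\sum_{i=1}^nZ_i(x).
\end{equation}
By \eqref{eq:alloc} and Lemma~\ref{lem:report}, whatever the level and the report,
\begin{equation}\label{eq:norm}
\norm{Z_i}^2\le\frac{4w^2}{w_j^2}\cdot\frac{2w_j^2}{12}\le w^2 .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

It remains to bound the bias and the variance of the average \eqref{eq:average}.

\subsection{The Approximation Error}

\begin{lem}\label{lem:bias}
$W(\E[F_J],F)\le2^{-(J+2)}$.
\end{lem}

\begin{proof}
Since $\Prob(i\in S_j)=n_j/n$, Lemma~\ref{lem:report} gives $\E[Z_i]=\sum_{j=0}^JT_jv_j(X_i)$. Let $g_j$ be the uniform density on the cell of level $j$ that contains $X_i$. Then $g_{j+1}-g_j$ equals $2^j$ on the half containing $X_i$, $-2^j$ on the other half, and $0$ elsewhere. This is the derivative of $T_jv_j(X_i)$.

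The sum therefore telescopes, and $x+\E[Z_i](x)$ is the cdf of a point $\xi$ with density $g_{J+1}$. Its $L^1$ distance from $\mathbf 1(X_i\le x)$ is $\E|\xi-X_i|$, which is at most half the cell length $2^{-(J+1)}$. Average over $i$.
\end{proof}

\subsection{The Estimation Error}

\begin{lem}\label{lem:var}
$\E\norm{F_J-\E[F_J]}^2\le2w^2/n$.
\end{lem}

\begin{proof}
Put $\bar Z_i=Z_i-\E[Z_i]$, so that $\E\norm{\bar Z_i}^2\le w^2$ by \eqref{eq:norm}. Number the $n$ places, and realize the split by giving user $i$ place $\pi(i)$, for a uniform permutation $\pi$. Let $h_i(s)=\E[\bar Z_i\mid\pi(i)=s]$. Then $\sum_sh_i(s)=0$, and $\sum_s\norm{h_i(s)}^2\le nw^2$ by Jensen's inequality.

Given $\pi$, the reports are independent, and the law of $Z_i$ depends only on $\pi(i)$. Thus for $i\ne l$,
\begin{align*}
n(n-1)\,\E\ip{\bar Z_i}{\bar Z_l}
&=\sum_{s\ne t}\ip{h_i(s)}{h_l(t)}\\
&=-\sum_s\ip{h_i(s)}{h_l(s)}\le nw^2
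\end{align*}
by Cauchy--Schwarz. In the expansion of $\E\norm{\sum_i\bar Z_i}^2$, the cross terms therefore total at most $nw^2$, and so do the diagonal terms. Divide by $n^2$.
\end{proof}

\subsection{The Overall Bound}\label{sec:overall}

\begin{thm}\label{thm:main}
For every dataset, every $J\ge0$ and every $\epsilon>0$, the estimator of Section~\ref{sec:estimator} satisfies
\[
\E[W(F_J,F)]\le\frac{5\,(1+(J+1)\rho)}{\sqrt n}+2^{-(J+2)} .
\]
In particular, for $J\ge1$ and with absolute constants, the first term is
\begin{equation}\label{eq:correct}
\begin{cases}
O\big(J/(\epsilon\sqrt n)\big)&\text{if }\epsilon<1,\\
O\big((1+Je^{-\epsilon/2})/\sqrt n\big)&\text{if }\epsilon\ge1,\\
O\big(1/\sqrt n\big)&\text{if }\epsilon\ge\max(1,2\ln J).
\end{cases}
\end{equation}
\end{thm}

\begin{proof}
On $[0,1]$ the $L^1$ norm is at most the $L^2$ norm. Lemmas~\ref{lem:bias} and~\ref{lem:var} thus give
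\[
\E[W(F_J,F)]\le w\sqrt{2/n}+2^{-(J+2)} .
\]
Summing the last bound of Lemma~\ref{lem:report} over $j$ gives $w\le2+\sqrt2+3(J+1)\rho$, which proves the inequality. For \eqref{eq:correct}, use $\rho\le1/\epsilon$ if $\epsilon<1$, and $\rho\le2e^{-\epsilon/2}$ otherwise.
\end{proof}

\mypara{Relationship to the printed statement}
The first lines of \eqref{eq:printed} and \eqref{eq:correct} coincide. If the constants in \eqref{eq:printed} may depend on $\epsilon$, Theorem~\ref{thm:main} also gives its other two lines: the second differs only by the factor $e^{\epsilon/2}$, and in the third $J<e^\epsilon$. If the constants are absolute, these two lines are false, as Section~\ref{sec:lower} shows.

\mypara{Empty groups}
If rounding leaves $n_j=0$, set $a_{jk}=0$ at that level. Lemma~\ref{lem:var} is unaffected, and $\E[Z_i]$ loses the term $T_jv_j(X_i)$, whose $L^1$ norm is $2^{-j}/4$. Since $c\ge p\ge\lambda^2$, an empty level has $2^{-j/2}\le w_j<w/n$. The extra bias is thus at most $\frac{w}{4n}\sum_j2^{-j/2}\le w/n$, and the rates \eqref{eq:correct} hold for all $n\ge1$.

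\subsection{Necessity of the Correction}\label{sec:lower}

Call a protocol \emph{non-interactive $\epsilon$-LDP} if it has the following form. A public random variable $R$, independent of the data, selects for each user an $\epsilon$-LDP randomizer $Q_i$ with finitely many outputs. Given $R$, the users report independently. The server computes $\hat F$ from the transcript $(R,Y_1,\ldots,Y_n)$. With $R$ as the split, this covers the protocol of \cite{zhao} under any parameters and any post-processing.

\begin{thm}\label{thm:lower}
Let $N=n/\rho^2\ge1$. For every non-interactive $\epsilon$-LDP protocol, there is a dataset of size $n$ on which
\[
\E[W(\hat F,F)]\ge\frac{\ln N}{1500\sqrt N}-\frac1{2\sqrt n}.
\]
\end{thm}

The proof is in Appendix~\ref{sec:app}. Take $n=4^J$, in line with the choice of $J$ recommended in \cite{zhao}, and let $\epsilon\ge1$. Then $2^{-(J+1)}=1/(2\sqrt n)$, $N\ge n$ and $\rho\ge e^{-\epsilon/2}$. On some dataset, therefore,
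\[
\sqrt n\,\E[W(\hat F,F)]\ge\frac{Je^{-\epsilon/2}}{1500}-\frac12 .
\]
For $\epsilon=\ln J$ and for $\epsilon=1+\ln J$, the right side grows like $\sqrt J$. The second and third lines of \eqref{eq:printed}, respectively, would keep the left side bounded. Hence both fail with absolute constants. The same inequality shows that the term $Je^{-\epsilon/2}$ in \eqref{eq:correct} has the right order, and that an error of $O(1/\sqrt n)$ at $n=4^J$ requires $\epsilon\ge2\ln J-O(1)$.

\section{Related Work}\label{sec:related}

\subsection{Hierarchical and Wavelet Methods}

Haar coefficients were used for central differential privacy in \cite{xiao}. Cormode, Kulkarni and Srivastava \cite{cormode} brought hierarchical histograms and Haar coefficients to the local model, with one level per user. They obtained range-query variances that are quadratic in the number of levels. Liu, Chang and Hu \cite{liu} analyze a hierarchical histogram for i.i.d.\ data and $\epsilon\le1$, where the groups are independent.

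Closest to \eqref{eq:average} is the analysis of Afzali, Ashtiani and Sabato \cite{afzali}. For $\epsilon<1$, they write a prefix estimate of \cite{cormode} as an average of bounded contributions, with levels sampled uniformly and independently. Their bound on a contribution is pointwise. Here a pointwise bound would miss the sparsity of the reports, which is the source of the gain at large $\epsilon$. The $L^2$ bound \eqref{eq:norm} retains it.

\subsection{Randomizers and Sampling}

The randomizer of \cite{zhao} is a signed form of subset selection \cite{ye,wang}, where a subset size near $de^{-\epsilon}$ is the usual choice. Reading a second moment off an output of fixed length is familiar from the spherical randomizer of \cite{duchi}. That Haar partial sums are histograms is classical. The covariance identity in Lemma~\ref{lem:var} is the one behind Hoeffding's variance formula for permutation sums \cite{hoeffding}. Our contribution is to combine these tools through the comparison $c\le m\le2c$ and the cancellation in \eqref{eq:norm}.

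\subsection{Lower Bounds}

For $\epsilon\le1$, \cite{liu} proves that the integrated squared cdf risk has order $\ln^2(n\epsilon^2)/(n\epsilon^2)$, even under interaction. That proof uses cosine perturbations that share one information budget, in the spirit of \cite{barnes}. Appendix~\ref{sec:app} uses the same two ingredients. It needs large $\epsilon$ and the $L^1$ loss, which it handles with the Bhatia--Davis variance bound \cite{bhatia}, Assouad's method \cite{tsybakov}, and the fourth-moment argument from the standard proof of Khintchine's inequality.

\section{Conclusion}\label{sec:conc}

The wavelet expansion estimator of \cite{zhao} is an average of bounded, weakly correlated functions, and its mean is the cdf of a histogram. This description gives its Wasserstein guarantee in one inequality for all privacy budgets. It also gives the dependence $Je^{-\epsilon/2}$ at large $\epsilon$, which cannot be improved in general.

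\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:app}

We use the following standard facts \cite[Chapter~2]{tsybakov}. The Kullback--Leibler divergence is additive over independent observations, and $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, where $\mathrm{TV}$ is the total variation distance. Any test between two equally likely hypotheses errs with probability at least $(1-\mathrm{TV})/2$.

\mypara{The information budget}
Given $R$, put $\mu_{iy}=\int_0^1Q_i(y|x)\,dx$ and $r_{iy}(x)=Q_i(y|x)/\mu_{iy}$, omitting outputs that never occur. Each $r=r_{iy}$ has integral $1$ and takes values in $[e^{-\epsilon},e^\epsilon]$. Integrating $(e^\epsilon-r)(r-e^{-\epsilon})\ge0$ gives
\[
\norm{r-1}^2\le e^\epsilon+e^{-\epsilon}-2=\rho^{-2}.
\]
For $k\ge1$, let $\varphi_k(x)=\sqrt2\cos(\pi kx)$ and
\[
I_k=\E_R\sum_{i,y}\mu_{iy}\ip{r_{iy}}{\varphi_k}^2 .
\]
The $\varphi_k$ are orthonormal and orthogonal to constants, and $\sum_y\mu_{iy}=1$. Bessel's inequality therefore gives $\sum_kI_k\le N$.

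\mypara{A hard family}
Let $K=\lfloor N^{1/3}\rfloor$ and $\alpha_k=\frac14(I_k+N/K)^{-1/2}$, so that $\alpha_k\le1/(4K)$. Draw $\sigma$ uniformly from $\{-1,1\}^K$, and then draw the data i.i.d.\ from the density
\[
f_\sigma=1+\sum_{k=1}^K\sigma_k\alpha_k\varphi_k\ \ge\ \frac12 .
\]
Given $R$ and $\sigma$, user $i$ reports $y$ with probability $\mu_{iy}\ip{r_{iy}}{f_\sigma}\ge\mu_{iy}/2$. Flipping $\sigma_k$ changes this probability by $\pm2\alpha_k\mu_{iy}\ip{r_{iy}}{\varphi_k}$. Sum the $\chi^2$ divergences over the users and average over $R$. The two laws of the transcript then satisfy $\mathrm{KL}\le8\alpha_k^2I_k\le1/2$, so $\mathrm{TV}\le1/2$. This holds for every value of the other signs. Hence any guess of $\sigma_k$ from the transcript errs with probability at least $1/4$.

\mypara{From signs to the Wasserstein distance}
Put $b_k=\alpha_k/(\pi k)$ and $B^2=\sum_{k\le K}b_k^2$. The cdf of $f_\sigma$ is
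\[
G_\sigma(x)=x+\sum_{k=1}^K\sigma_kb_k\sqrt2\sin(\pi kx).
\]
Let $\sigma'$ be a fresh draw from the conditional law of $\sigma$ given the transcript, and let $D=G_\sigma-G_{\sigma'}$. Each $\sigma'_k$ is a guess of $\sigma_k$. Orthonormality of the functions $\sqrt2\sin(\pi kx)$ thus gives
\[
\E\int D^2=\sum_k4b_k^2\,\Prob(\sigma_k'\ne\sigma_k)\ge B^2 .
\]
Both $\sigma$ and $\sigma'$ are uniform, and $\E(\sum_k\sigma_kt_k)^4\le3(\sum_kt_k^2)^2$ for real $t_k$. Hence $\E\int D^4\le16\cdot3\cdot(2B^2)^2=192B^4$. H\"older's inequality
\[
\Big(\E\int D^2\Big)^3\le\Big(\E\int|D|\Big)^2\,\E\int D^4
\]
now yields $\E\int|D|\ge B/14$. The pairs $(\hat F,\sigma)$ and $(\hat F,\sigma')$ have the same law, so the triangle inequality gives $\E[W(\hat F,G_\sigma)]\ge B/28$.

Finally, $\sum_{k\le K}\alpha_k^{-2}\le32N$, so by Cauchy--Schwarz
\[
\frac{\ln N}3\le\sum_{k=1}^K\frac1k=\pi\sum_{k=1}^K\frac{b_k}{\alpha_k}\le\pi B\sqrt{32N}.
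\]
Since $84\pi\sqrt{32}<1500$, we obtain $\E[W(\hat F,G_\sigma)]\ge\ln N/(1500\sqrt N)$.

\mypara{Fixing the dataset}
Given $\sigma$, the value $F(x)$ has mean $G_\sigma(x)$ and variance at most $1/(4n)$. Thus $\E[W(F,G_\sigma)]\le1/(2\sqrt n)$. By the triangle inequality, the bound of Theorem~\ref{thm:lower} holds on average over the random dataset, and hence for at least one dataset.\hfill$\square$

\end{document}
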